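# SIMULATION OPTIMIZATION WITH REUSED REPLICATIONS IN HIGH DIMENSION: REMOVING THE DEPENDENCE AND COMPUTING THE TOTAL VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reusing past replications through likelihood ratios biases stochastic gradient descent, because the current solution depends on the replications being reused. Existing theory controls this bias when the solution barely moves across the reuse window, or when the replications far outnumber the decision variables. We study Gaussian input models in which neither condition holds and the bias does not vanish. We prove that a simple change removes it: evaluate each replication at the current solution minus that replication's own contribution. Every likelihood ratio then behaves asymptotically as if the solution path were independent of the replication's noise. This holds for sliding windows and for full reuse, for any bounded output with bounded gradient, and even with fewer replications than decision variables. We then derive a closed recursion for the total variance of the iterates. It shows when reuse reduces the error, and it gives sharp thresholds beyond which reuse is unstable.

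## 1 INTRODUCTION

Many simulation optimization problems ask for the parameter $\theta\in\mathbb R^d$ of an input distribution that minimizes an expected output $H(\theta)=\mathbb E_\theta[h(\xi)]$. Each evaluation of $h$ costs one simulation run. It is therefore attractive to keep earlier outputs and reweight them by likelihood ratios (Rubinstein and Shapiro 1993; Feng and Staum 2017).

Inside an optimization loop, the earlier outputs have already determined the current solution, so the reweighted estimator is biased (Eckman and Feng 2018; see also Eckman and Henderson 2018). Liu and Zhou (2020) studied stochastic gradient descent that reuses the last $K$ batches of $B$ replications (RSGD). They showed that the bias is negligible when $K$ and $d$ are fixed and the step size $\alpha$ vanishes, and that reuse reduces the conditional variance of one step. Their best empirical results, however, use a constant step size and a long window. They left open the total variance and the choice of $K$.

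Later work does not settle these questions. Lin et al. (2024) derive rates for a fixed window and dimension. Zheng et al. (2026) bound the bias in terms of the sum of the step sizes over the window, which is not small when $\alpha K$ is of order one. Montenegro et al. (2025) allow full reuse by covering the solution space, which requires many more replications than decision variables.

In this paper, $\alpha K$ may be of order one, and $d$ may be any fixed multiple of the number $N=KB$ of reused replications. For Gaussian inputs we propose *cavity RSGD*, which has the same order of cost as RSGD, and prove the following.

- The dependence disappears from its likelihood ratios (Theorem 1).
- Its iterates follow exact gradient descent in every fixed direction, its estimates of the objective and gradient are consistent, and its total variance obeys an explicit recursion (Theorem 2).
- For a fixed number of iterations, the errors are $O(N^{-1/2+\eta})$ for every $\eta>0$ (Corollary 3). RSGD has an error of order one in the same setting (Proposition 4).
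- With a quadratic penalty, the total variance is $O(1/K)$. Without one, there is a critical window length of order $B/(\alpha^2d)$ (Theorem 5).

Removing a variable's own effect is the cavity idea of statistical physics (Thouless et al. 1977), and it underlies approximate message passing (Bayati and Montanari 2011; Bayati et al. 2015). Celentano et al. (2021) and Gerbelot et al. (2022) derive high-dimensional limits of gradient methods that reuse data. Dandi et al. (2024) and Arnaboldi et al. (2024) show that such reuse transforms the responses nonlinearly, and Proposition 4 is an instance of that effect. Related corrections are used for inference in regression (Bellec and Zhang 2023) and for off-policy evaluation (Jain et al. 2026).

The cited limits for gradient methods assume that each response depends on finitely many linear forms of the data. Here $h$ has no such structure, and the sampling distribution moves with the iterates. Our proof borrows Gaussian integration by parts, as used by Bellec and Zhang, and the principle that alternating products of independent centered random matrices have small trace (Voiculescu 1991). Likelihood ratios supply the centering automatically, so no correction coefficient has to be estimated.

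## 2 PROBLEM AND ALGORITHM

For a constant $\gamma\ge0$, consider
$$\min_{\theta\in\mathbb R^d}\ H(\theta)+\frac\gamma2\|\theta\|^2,\qquad H(\theta)=\mathbb E_\theta[h(\xi)],\quad \xi\sim\mathcal N(\theta,I_d).$$
This is the $d$-dimensional version of the input model in the experiments of Liu and Zhou (2020).

Index the iterations by $n=0,\dots,T-1$ and the replications by $j=1,\dots,J$. Replication $j$ is run at iteration $t_j$ with input $\xi_j=\theta_{t_j}+z_j$, where the $z_j$ are independent $\mathcal N(0,I_d)$. Its likelihood ratio at $\theta$ is
$$\omega(\xi_j,\theta|\theta_{t_j})=e^{\ell(z_j,\theta-\theta_{t_j})},\qquad \ell(z,v)=\langle z,v\rangle-\tfrac12\|v\|^2 .$$
At iteration $n$ it receives an averaging weight $\pi_{j,n}$. The $t_j$ and $\pi_{j,n}$ are deterministic, and
$$0\le\pi_{j,n}\le 1/N,\qquad \sum_j\pi_{j,n}=1,\qquad \pi_{j,n}=0\ \text{ for }n<t_j .$$
Three schedules are of particular interest.

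- *Sliding window.* Each iteration adds $B$ replications, and the last $K$ batches are weighted equally, so $N=KB$. The first window is filled at $\theta_0$. The case $K=1$ is vanilla SGD (VSGD).
- *Full reuse.* We start with $N$ replications, add more at each iteration, and weight all of them equally.
- *Single batch.* The same $N$ replications, run at $\theta_0$, are used throughout.

With $r=1-\alpha\gamma$, RSGD is the iteration
$$\theta_{n+1}=r\theta_n-\alpha\sum_j\pi_{j,n}\,\omega(\xi_j,\theta_n|\theta_{t_j})\,h(\xi_j)(\xi_j-\theta_n).\tag{1}$$
One replication moves the iterate by about $\sqrt d/N$, which is small. But the move is along $z_j$, whose length is about $\sqrt d$. It therefore changes that replication's own log likelihood ratio by about $d/N$.

Cavity RSGD stores this move and subtracts it. To allow clipping of large ratios, fix $M\ge1$ and a $C^2$ function $w$ with
$$w(u)=e^u\ \text{ for }u\le\ln M,\qquad 0\le w(u),w'(u)\le \min\{e^u,3M\},\qquad |w''|\le3M .$$
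One choice is $w'(\ln M+t)=Me^{t-t^2}$ for $t\ge0$. The algorithm is as follows.

- Choose a deterministic $\theta_0$ and set $X_{j,0}=0$ for all $j$.
- At iteration $n$, do the following.
  1. Simulation: run the replications with $t_j=n$.
  2. Reweighting: for $t_j\le n$, compute
$$v_{j,n}=\theta_n-X_{j,n}-\theta_{t_j},\quad u_{j,n}=\ell(z_j,v_{j,n}),\quad s_{j,n}=w(u_{j,n})z_j-w'(u_{j,n})v_{j,n}.$$
  3. Optimization: with $V_{j,n}=-\alpha\pi_{j,n}h(\xi_j)s_{j,n}$, set
$$\theta_{n+1}=r\theta_n+\sum_jV_{j,n},\qquad X_{j,n+1}=rX_{j,n}+V_{j,n}.$$

For $n<t_j$ we put $v_{j,n}=0$, $u_{j,n}=0$ and $V_{j,n}=0$. Without clipping, this is (1) with the $j$-th summand evaluated at $\theta_n-X_{j,n}$. It needs one extra vector per stored replication and no extra simulation.

The same weights can be applied to other outputs $\varphi=(\varphi_j)$, giving the value and gradient estimators
$$\widehat E_n(\varphi)=\sum_j\pi_{j,n}\varphi_j(\xi_j)w(u_{j,n}),\qquad \widehat G_n(\varphi)=\sum_j\pi_{j,n}\varphi_j(\xi_j)s_{j,n}.\tag{2}$$

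## 3 CONVERGENCE ANALYSIS

We first show that cavity RSGD removes the dependence, and then use this to compute its mean path and total variance. Let $\mathcal C$ be the class of $C^1$ functions $\varphi$ with $|\varphi|\le1$ and $\|\nabla\varphi\|\le1$.

**Assumption 1.** For a constant $\Lambda\ge1$:

- Output: $h\in\mathcal C$.
- Size: $N\ge3$ and $d,J,T\le\Lambda N$.
- Horizon: $\alpha T\le\Lambda$, $\|\theta_0\|\le\Lambda$, $\gamma\le\Lambda$ and $\alpha\gamma\le1$.

This covers fixed $\alpha,K,T$ with $B$ proportional to $d$. It also covers $B=1$ with $1/\alpha$, $K$ and $T$ proportional to $d$. Put
$$\delta=\min\big\{N^{-1/4},\ \sqrt{T\ln N/N}\big\}.$$

Fix $p\ge2$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Constants $C$ depend only on $(\Lambda,p)$, and constants $\Gamma$ only on $(\Lambda,p,M)$. Both may change from line to line.

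Every $\Gamma$ below is built from powers of $M$ and finitely many Gronwall factors $(1+\alpha\Gamma')^T\le e^{\Lambda\Gamma'}$. For fixed $T$, it is therefore bounded by a polynomial in $M$ whose degree depends only on $T$.

We use three dimension-free facts about a Lipschitz function $\Psi$ of a standard Gaussian vector $z$.

- (G1) If $\Psi$ is scalar and $L$-Lipschitz, then $\mathbb P(|\Psi-\mathbb E\Psi|>x)\le2e^{-x^2/(2L^2)}$. Also, a $J\times d$ standard Gaussian matrix has norm above $\sqrt J+\sqrt d+x$ with probability at most $2e^{-x^2/2}$ (Vershynin 2012).
- (G2) If $\Psi$ is vector valued, then $\big\|\,\|\Psi-\mathbb E\Psi\|\,\big\|_p\le C_p\big\|\,\|\nabla\Psi\|_{\rm HS}\big\|_p$ (Pisier 1986).
- (G3) If $\Psi:\mathbb R^d\to\mathbb R^d$ and $\mathbb E\Psi=0$, then $\|\langle z,\Psi\rangle-\operatorname{tr}\nabla\Psi\|_p\le C_p\big\|\,\|\nabla\Psi\|_{\rm HS}\big\|_p$ (Nualart 2006, Proposition 1.5.8).

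### 3.1 Asymptotic Independence

**Theorem 1** Under Assumption 1, there is an event $\Omega$ with $\mathbb P(\Omega)\ge1-e^{-N}$ and, for each $j$, a random path $(\theta_n^{[j]})_n$ independent of $z_j$, such that for all $n\ge t_j$,
$$\big\|1_\Omega\|\theta_n-\theta_n^{[j]}\|\big\|_p\le\frac{\Gamma}{\sqrt N},\qquad \Big\|1_\Omega\Big(u_{j,n}-\ell\big(z_j,\theta^{[j]}_n-\theta^{[j]}_{t_j}\big)\Big)\Big\|_p\le\Gamma\delta .$$

The second bound is the substantial one. It does not follow from the first, because $\|z_j\|$ can be of order $\sqrt N$.

*Proof.* Let $Z$ be the matrix with rows $z_j$. Define the convex set $\mathcal K=\{Z:\|Z\|\le(2\sqrt\Lambda+2)\sqrt N\}$ and the event $\Omega=\{Z\in\mathcal K\}$. By (G1), $\mathbb P(\Omega)\ge1-e^{-N}$.

Add a dummy index $j=0$ with $z_0=0$ and $\pi_{0,n}=0$. For an array $A=(A_0,\dots,A_J)$ of vectors in $\mathbb R^d$, write
$$A_{-j}=\sum_{k\ne j}A_k,\qquad |A|^2=\Big\|\sum_jA_j\Big\|^2+\sum_j\|A_j\|^2 .$$
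Norms of operators on arrays refer to this Hilbert norm.

Let $\kappa_{n,l}=r^{n-1-l}$ for $l<n$ and $\kappa_{n,l}=0$ otherwise, and let $b_{j,n,l}=\kappa_{n,l}-\kappa_{t_j,l}\in[-1,1]$. The algorithm gives
$$F_{j,n}:=\theta_n-X_{j,n}=r^n\theta_0+\sum_l\kappa_{n,l}V_{-j,l}.\tag{3}$$
In particular, $\theta_{t_j}=F_{j,t_j}$, and for $n\ge t_j$,
$$v_{j,n}=(r^n-r^{t_j})\theta_0+\sum_{l<n}b_{j,n,l}V_{-j,l}.\tag{4}$$

Call a strictly lower triangular block operator $\mathcal T=(\mathcal T_{n,l})_{l<n}$ on sequences of arrays *causal* if $\|\mathcal T_{n,l}\|\le\alpha\Gamma$. Put $Y_j=z_jz_j^\top-I$. For coefficients $c=(c_{j,n})$ with $|c_{j,n}|\le3M$, write $c_n=(c_{j,n})_j$ and define
$$(\mathcal A^c_{n,l}A)_j=-\alpha\pi_{j,n}c_{j,n}b_{j,n,l}\,Y_jA_{-j}.$$
The coefficients produced by the algorithm are $c^*_{j,n}=h(\xi_j)w'(u_{j,n})$. The following lemma says that $\mathcal A^{c^*}$ is the main part of the linearized dynamics.

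**Lemma 1.** For $Z,Z'\in\mathcal K$, the following hold.

(i) $\|\theta_n\|,\|v_{j,n}\|\le\Gamma$, $\ \|X_{j,n}\|\le\Gamma/\sqrt N$, and $\|c^*_{n+1}-c^*_n\|\le\alpha\Gamma\sqrt N$.

(ii) $\mathcal A^c$ is causal, and
$$\|\mathcal A^c_{n,l}(Z)-\mathcal A^{c'}_{n,l}(Z')\|_{\rm HS}\le\alpha\Gamma\big(\|c_n-c'_n\|+\|Z-Z'\|_{\rm HS}/\sqrt N\big).$$

(iii) The derivative $\dot V$ of $V$ in a direction $\dot Z$ solves $\dot V=(\mathcal A^{c^*}+\mathcal B)\dot V+U$. Here $\mathcal B$ is causal, $\|\mathcal B_{n,l}\|_{\rm HS}\le\alpha\Gamma$, and
$$U_{j,n}=-\alpha\pi_{j,n}\big(h(\xi_j)w(u_{j,n})I+G_{j,n}\big)\dot z_j,$$
where $G_{j,n}$ has rank at most two and norm at most $\Gamma\sqrt N$.

(iv) The quantities $\theta_n$, $F_{j,n}$ and the estimators (2) with $\varphi_j\in\mathcal C$ are $\Gamma/\sqrt N$-Lipschitz on $(\mathcal K,\|\cdot\|_{\rm HS})$.

The proof is in Appendix A.1.

For causal $\mathcal T$, define a $d\times d$ response matrix $Q_i^{\mathcal T}(n,l)$ as follows. Place a vector $y$ in slot $i$ at time $l$, apply $(I-\mathcal T)^{-1}$ to obtain $A$, and set $Q_i^{\mathcal T}(n,l)y=A_{-i,n}$. This matrix vanishes for $n\le l$.

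By Gronwall's inequality, $(I-\mathcal T)^{-1}-I$ is causal. Together with the resolvent identity, this gives, for causal $\mathcal T$ and $\mathcal T'$,
$$\|Q_i^{\mathcal T}(n,l)\|\le\alpha\Gamma,\qquad \|Q_i^{\mathcal T}(n,l)-Q_i^{\mathcal T'}(n,l)\|_{\rm HS}\le\Gamma\max_{m,k}\|\mathcal T_{m,k}-\mathcal T'_{m,k}\|_{\rm HS}.\tag{5}$$

Let $\tau^c_{n,l}=\operatorname{tr}Q_0^{\mathcal A^c}(n,l)/(\alpha N)$. The matrix here is a linear combination of products $Y_{j_1}Y_{j_2}\cdots$ in which neighboring indices differ. This is the effect of subtracting $X_{j,n}$, and it makes the trace small.

**Lemma 2.** With probability at least $1-2e^{-N}$, we have $Z\in\mathcal K$ and $\max_{n,l}|\tau^{c^*}_{n,l}|\le\Gamma\delta$.

The proof is in Appendix A.2.

Fix $i\ge1$ and write $Q_i=Q_i^{\mathcal A^{c^*}+\mathcal B}$. Let $\mathcal A'$ be $\mathcal A^{c^*}$ with the coefficients of replication $i$ set to zero. Slots $0$ and $i$ play the same role in $\mathcal A'$, so $Q_i^{\mathcal A'}=Q_0^{\mathcal A'}$. Two applications of (5) and Lemma 1 then give $\|Q_i(m,l)-Q_0^{\mathcal A^{c^*}}(m,l)\|_{\rm HS}\le\alpha\Gamma$. On the event of Lemma 2, it follows that
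$$|\operatorname{tr}Q_i(m,l)|\le\alpha\Gamma N\delta .$$

By (3) and Lemma 1(iii),
$$\frac{\partial F_{i,n}}{\partial z_i}=-\alpha\sum_{l<m<n}\kappa_{n,m}\pi_{i,l}\,Q_i(m,l)\big(h(\xi_i)w(u_{i,l})I+G_{i,l}\big).$$
Since $\pi_{i,l}\le1/N$ and $G_{i,l}$ has rank at most two, on the same event
$$\Big\|\frac{\partial F_{i,n}}{\partial z_i}\Big\|_{\rm HS}\le\frac\Gamma{\sqrt N},\qquad\Big|\operatorname{tr}\frac{\partial F_{i,n}}{\partial z_i}\Big|\le\Gamma\delta.\tag{6}$$

From now on, evaluate all quantities of the algorithm at the Hilbert–Schmidt projection of $Z$ onto $\mathcal K$. This changes nothing on $\Omega$ and makes the Lipschitz bounds global. Off the event of Lemma 2, the two quantities in (6) are at most $\Gamma\sqrt N$. Hence (6) holds in $L^p$.

Define $\theta_n^{[i]}=\mathbb E[F_{i,n}\mid z_k,\ k\ne i]$. Applying (G2) and (G3) conditionally on the other rows gives, for every $n$,
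$$\big\|\,\|F_{i,n}-\theta_n^{[i]}\|\,\big\|_p\le\Gamma/\sqrt N,\qquad \big\|\langle z_i,F_{i,n}-\theta_n^{[i]}\rangle\big\|_p\le\Gamma\delta.\tag{7}$$
The theorem follows from (7), Lemma 1(i) and $v_{i,n}=F_{i,n}-F_{i,t_i}$. □

### 3.2 Mean Path and Total Variance

Let $x_n$ be exact gradient descent:
$$x_0=\theta_0,\qquad x_{n+1}=rx_n-\alpha\nabla H(x_n).$$
Put $H_2(\theta)=\mathbb E_\theta[h(\xi)^2]$ and
$$S_t(l,l')=\mathbb E_{x_t}\big[h(\xi)^2\omega(\xi,x_l|x_t)\omega(\xi,x_{l'}|x_t)\big]=H_2(x_l+x_{l'}-x_t)\,e^{\langle x_l-x_t,\,x_{l'}-x_t\rangle}.$$
Define deterministic numbers $q_{n,m}$ recursively by
$$q_{n,m}=\alpha^2d\sum_{l<n,\ l'<m}\kappa_{n,l}\kappa_{m,l'}\sum_j\pi_{j,l}\pi_{j,l'}\,S_{t_j}(l,l')\,\exp\big(q_{l,l'}-q_{l,t_j}-q_{l',t_j}+q_{t_j,t_j}\big).\tag{8}$$
The entries of $q$ are nonnegative. By induction and the Schur product theorem, $q$ is positive semidefinite.

**Theorem 2** Suppose that Assumption 1 holds and $\max_nq_{n,n}\le\Lambda$. Let $y$ be a deterministic unit vector, let $\varphi_j\in\mathcal C$, and put $\Phi_j(\theta)=\mathbb E_\theta[\varphi_j(\xi)]$. For all $n,m<T$, each of the following errors $\mathcal R$ satisfies
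$$\mathbb E\min\{1,|\mathcal R|\}\le CM^{-p}+\Gamma\delta .$$

(a) Mean path: $\langle y,\theta_n-x_n\rangle$, $\ H(\theta_n)-H(x_n)$, and $\|\nabla H(\theta_n)-\nabla H(x_n)\|$.

(b) Total variance: $\langle\theta_n-x_n,\theta_m-x_m\rangle-q_{n,m}$.

(c) Reused estimators: $\widehat E_n(\varphi)-\sum_j\pi_{j,n}\Phi_j(x_n)$ and $\big\langle y,\widehat G_n(\varphi)-\sum_j\pi_{j,n}\nabla\Phi_j(x_n)\big\rangle$.

Thus all errors vanish, uniformly over dimensions, outputs and schedules, if $M\to\infty$ slowly enough with $N$. Taking $\varphi_j=h$ shows that the replications which produced $\theta_n$ also estimate $H(\theta_n)$ consistently.

*Proof.* We keep the projected version of the algorithm. Put $\bar\theta_n=\mathbb E\theta_n$ and $\hat q_{n,m}=\mathbb E\langle\theta_n-\bar\theta_n,\theta_m-\bar\theta_m\rangle$, and let
$$\Delta_n=\max_{k,m\le n}\big(\|\bar\theta_k-x_k\|+|\hat q_{k,m}-q_{k,m}|\big).$$
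The noise $\theta_n-\bar\theta_n$ can have length of order one. The next lemma shows that it does not affect expected outputs.

**Lemma 3.** Let $|\varphi|\le1$ and $\Phi(\theta)=\mathbb E_\theta[\varphi(\xi)]$. If $Y\in\mathbb R^d$ is a $\Gamma/\sqrt N$-Lipschitz function of $Z$, then
$$\mathbb E|\Phi(Y)-\Phi(\mathbb EY)|+\mathbb E\|\nabla\Phi(Y)-\nabla\Phi(\mathbb EY)\|\le\Gamma/\sqrt N.$$

Combining this with (7) lets us integrate out one replication at a time.

**Lemma 4.** There is $\varepsilon=CM^{-p}+\Gamma\delta$ with the following property. Suppose that $\Delta_n\le1$ and $t=t_j\le l,l'\le n$. Let $\varphi\in\mathcal C$, and let $y$ be either a deterministic unit vector or $F_{j,m}-\bar\theta_m$ for any $m$. Then
$$\big|\mathbb E[\varphi(\xi_j)w(u_{j,l})]-\Phi(\bar\theta_l)\big|\le\varepsilon,\tag{9}$$
$$\big|\mathbb E[\varphi(\xi_j)\langle s_{j,l},y\rangle]-\langle\nabla\Phi(\bar\theta_l),\mathbb Ey\rangle\big|\le\varepsilon(1+\mathbb E\|y\|),\tag{10}$$
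$$\Big|\mathbb E[h(\xi_j)^2\langle s_{j,l},s_{j,l'}\rangle]-d\,H_2(\bar\theta_l+\bar\theta_{l'}-\bar\theta_t)\,e^{\mathbb E\langle\theta_l-\theta_t,\theta_{l'}-\theta_t\rangle}\Big|\le N\varepsilon.\tag{11}$$

Both lemmas are proved in Appendix A.3. Enlarge $\varepsilon$ so that $\|X_{j,m}\|\le\varepsilon$. We may assume that $\varepsilon$ is below a small constant depending on $(\Lambda,p)$, since the theorem is trivial otherwise.

We have $\Delta_0=0$. Suppose that $\Delta_n\le1$. By (10) with deterministic $y$,
$$\|\bar\theta_{l+1}-r\bar\theta_l+\alpha\nabla H(\bar\theta_l)\|\le2\alpha\varepsilon\qquad(l\le n).$$
For $k,m\le n+1$, expanding $\theta_k$ gives
$$\hat q_{k,m}=-\alpha\sum_{l<k}\kappa_{k,l}\sum_j\pi_{j,l}\,\mathbb E\big[h(\xi_j)\big\langle s_{j,l},\ (F_{j,m}-\bar\theta_m)+X_{j,m}\big\rangle\big].$$

The vector $F_{j,m}-\bar\theta_m$ has mean $-\mathbb EX_{j,m}$ and expected norm at most $C+\Delta_{n+1}$. By (10), it contributes at most $C\varepsilon(1+\Delta_{n+1})$.

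In the other term, substitute $X_{j,m}=-\alpha\sum_{l'<m}\kappa_{m,l'}\pi_{j,l'}h(\xi_j)s_{j,l'}$ and apply (11). Up to an error $C\varepsilon$, the result is the right side of (8) with $(\bar\theta,\hat q)$ in place of $(x,q)$.

Now $\nabla H$ and $H_2$ are $C$-Lipschitz, the exponents are bounded by $C$, and $d\sum_j\pi_{j,l}\pi_{j,l'}\le\Lambda$. Therefore
$$\Delta_{n+1}\le C\varepsilon(1+\Delta_{n+1})+C\alpha\sum_{l\le n}\Delta_l .$$
The constants here do not depend on $M$. Gronwall's inequality gives $\Delta_{n+1}\le C\varepsilon\le1$, which closes the induction.

Lemma 3 now gives the last two claims of (a). Each remaining error has mean at most $C\varepsilon$ in absolute value, by the bound on $\Delta_n$, (9) and (10). Each is also $\Gamma/\sqrt N$-Lipschitz by Lemma 1, so (G1) completes the proof. □

For a fixed number of iterations, clipping is unnecessary and the error is nearly that of independent sampling.

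**Corollary 3** Fix $T$, $\Lambda$ and $\eta>0$, and run cavity RSGD with $w(u)=e^u$. Under Assumption 1, every error in Theorem 2 satisfies $\mathbb E\min\{1,|\mathcal R|\}=O(N^{-1/2+\eta})$.

*Proof.* For fixed $T$, the solution of (8) is bounded in terms of $T$ and $\Lambda$. After enlarging $\Lambda$, Theorem 2 applies to the clipped algorithm.

We may assume that $\eta<1/4$. Take $M=N^\beta$, with $0<\beta<1/4$ so small that $\Gamma\delta=O(N^{-1/2+\eta})$. This choice does not depend on $p$, so we may then take $p\ge\max\{8,1/\beta\}$. The clipped algorithm now satisfies the claimed bound.

By Theorem 1 and (15) below, outside an event of probability $O(N^{-2})$ we have $u_{j,n}\le1+\langle z_j,v\rangle$, where $v$ is independent of $z_j$ and $\|v\|\le C$. A Gaussian tail bound and a union bound give $\max_{j,n}u_{j,n}\le\beta\ln N$ with probability $1-O(1/N)$. On this event the clipped and unclipped runs coincide. □

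The correction is needed already at the first reuse.

**Proposition 4** Under Assumption 1, consider a sliding window with $K\ge2$ and $0\le h\le1$. Put $\lambda=\alpha d/N$. In every deterministic unit direction, the gradient estimator in (1) at iteration $1$ differs by $o_P(1)$ from
$$\nabla H(x_1)-\Big(1-\frac1K\Big)\nabla_\theta\,\mathbb E_\theta\big[h(\xi)\big(1-e^{-\lambda h(\xi)}\big)\big]\Big|_{\theta=x_1}.$$

*Proof.* Both algorithms produce the same $\theta_1$. For a reused replication, $X_{j,1}=-\alpha h(\xi_j)z_j/N$. With probability tending to one, $\max_j\|v_{j,1}\|\le C$ and $\max_j|\,\|z_j\|^2-d\,|\le N^{2/3}$. Uniformly in $j$, the log ratio used by RSGD is then
$$\ell(z_j,v_{j,1}+X_{j,1})=u_{j,1}-\lambda h(\xi_j)+O(N^{-1/3}),$$
and its score is $z_j-v_{j,1}+O(N^{-1/2})$.

Also, $\max_je^{u_{j,1}}\le N^{1/4}$ with probability tending to one by the previous proof, and $\sum_j\pi_{j,1}|\langle y,z_j\rangle|\le C$ on $\Omega$. So in the direction $y$, the RSGD estimator equals $\widehat G_1(\varphi)+o_P(1)$. Here $\varphi_j=he^{-\lambda h}\in\mathcal C$ for reused replications and $\varphi_j=h$ for new ones. Apply Corollary 3 with $T=2$. □

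The second term is nonzero when, for example, $h$ is a strictly increasing function of one coordinate.

## 4 HOW MUCH TO REUSE

The exponential in (8) is a feedback: noise in the iterates spreads the likelihood ratios, which adds more noise. We now determine when this feedback is stable. The statements concern (8) for all $n$. By Corollary 3, they describe the algorithm when $N\to\infty$ first and $n\to\infty$ afterwards.

**Theorem 5** Let $\bar s=\sup_{t,l,l'}S_t(l,l')$.

(a) *Variance reduction.* If $\gamma>0$ and $N\ge2ed\bar s/\gamma^2$, then for every schedule and every $\alpha\le1/\gamma$,
$$\sup_nq_{n,n}\le \frac{e\,d\,\bar s}{\gamma^2N}.$$

(b) *Critical sample size.* Consider a single batch with $\gamma>0$ and $x_n\to x^*$. Put $s^*=\lim_lS_0(l,l)$ and $\nu=ds^*/(\gamma^2N)$. If $\nu>1/e$, then $q_{n,n}\to\infty$. If $d\sup_lS_0(l,l)\le\gamma^2N/e$, then $q_{n,n}$ converges to the smallest root of
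$$q=\nu e^{q}.$$
In particular, when $\sup_lS_0(l,l)=s^*$, as for $\theta_0=x^*$, the variance stays bounded if and only if $N\ge e\,ds^*/\gamma^2$.

(c) *Critical window.* Consider a sliding window with $K\ge2$, $\gamma=0$ and $\nabla H(\theta_0)=0$. Put
$$\mu=\alpha^2KdH_2(\theta_0)/B.$$
There is $\mu_K\in[1/e,\,64/e]$, depending only on $K$, such that the squared step lengths $q_{n+1,n+1}-2q_{n+1,n}+q_{n,n}$ are bounded if $\mu<\mu_K$ and unbounded if $\mu>\mu_K$. Moreover, $\mu_2=8\max_{y\ge0}y/(1+e^y)\approx2.23$.

*Proof.* (a) We have $\alpha\sum_l\kappa_{n,l}\le1/\gamma$ and $\sum_j\pi_{j,l}\pi_{j,l'}\le1/N$. If all earlier entries of $q$ lie in $[0,1/2]$, the exponent in (8) is at most one. Then $q_{n,m}\le ed\bar s/(\gamma^2N)\le1/2$, and induction applies.

(b) Here the exponent in (8) is $q_{l,l'}$. Also, $\alpha\sum_l\kappa_{n,l}\uparrow1/\gamma$, $\kappa_{n,l}\to0$ for fixed $l$, and $S_0(l,l')\to s^*$. Hence $\underline q=\liminf_{n,m\to\infty}q_{n,m}$ satisfies $\underline q\ge\nu e^{\underline q}$. This has no finite solution when $\nu>1/e$.

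Under the second hypothesis, Cauchy–Schwarz gives $S_0(l,l')\le\sup_kS_0(k,k)$, and induction gives $q_{n,m}\le1$. The limit superior $\overline q\le1$ then satisfies $\overline q\le\nu e^{\overline q}$. Since $qe^{-q}$ is strictly increasing on $[0,1]$, both limits equal the smallest root.

(c) Write $q_{n,m}=\sum_{l<n,l'<m}\rho_{l,l'}$, so that the squared step length is $\rho_{n,n}$. With $t^+=\max\{t,0\}$, recursion (8) becomes
$$\rho_{l,l'}=\frac\mu{K^3}\sum_{t=\max(l,l')-K+1}^{\min(l,l')}\exp\Big(\sum_{i=t^+}^{l-1}\ \sum_{i'=t^+}^{l'-1}\rho_{i,i'}\Big).$$
Every entry is nondecreasing in $\mu$, so a threshold $\mu_K$ exists. If $\mu\le1/e$, induction gives $\rho_{l,l'}\le K^{-2}$.

Conversely, suppose that $\rho$ is bounded. Let $k=\lceil K/4\rceil$, and let $g$ be the limit inferior of $\rho_{l,l'}$ over pairs with $|l-l'|<k$. For such a pair, at least $K-2k+1\ge K/4$ terms of the sum have $t\le\min(l,l')-k$. For large $l$, the exponent of each of these terms contains a $k\times k$ diagonal block of $\rho$. Thus $y=k^2g$ satisfies $y\ge(\mu/64)e^y$, which forces $\mu\le64/e$.

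For $K=2$, we have $\rho_{l,l}=(\mu/8)(1+e^{\rho_{l-1,l-1}})$ with $\rho_{-1,-1}=0$. This increasing iteration is bounded exactly when it has a fixed point. □

**Remark 1.** For VSGD with $\gamma>0$ and $x_n\to x^*$, recursion (8) gives
$$q_{n,n}\to\frac{\alpha dH_2(x^*)}{\gamma(2-\alpha\gamma)B}.$$
Part (a), with $N=KB$, improves on this by a factor of order $\alpha\gamma K$ for large $K$, and its bound has no factor of $\alpha$. For the corrected algorithm, this proves the reduction of total variance that Liu and Zhou (2020) observed empirically.

**Remark 2.** For a single batch with $\gamma=0$ and $\nabla H(\theta_0)=0$, recursion (8) is the Euler scheme for Liouville's equation $\partial_t\partial_{t'}q=ae^q$, where $a=dH_2(\theta_0)/N$. The solution with zero boundary values is $q(t,t')=-2\ln(1-att'/2)$. On the diagonal it blows up at time $\sqrt{2/a}$.

## 5 CONCLUSION

When the dimension is comparable to the number of reused replications, dependence biases RSGD at leading order. Subtracting each replication's own contribution removes the bias without further simulation. The remaining cost of reuse is given by recursion (8), which determines both the total variance and the range of stable windows.

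Our proofs cover Gaussian location inputs over a bounded horizon $\alpha T$, and they use clipping when $T$ grows with $N$. Other input families and unbounded horizons remain open.

## A APPENDICES

### A.1 Proof of Lemma 1

For a matrix $a$ with rows $a_j$, define
$$W_ax=(x_ja_j)_j,\qquad R_aA=(\langle a_j,A_{-j}\rangle)_j.$$
From the definition of $|\cdot|$, both maps have operator norm at most $\sqrt2\|a\|$ and Hilbert–Schmidt norm at most $\sqrt2\|a\|_{\rm HS}$.

Let $D_jA$ be the array with $A_{-j}$ in slot $j$ and zero elsewhere. Then $\|D_j\|\le2$ and $\|D_j\|_{\rm HS}\le2\sqrt d$. We also use $\sum_j\pi_{j,n}^2\le1/N$ and $\|Z\|\le C\sqrt N$.

(i) These bounds and (4) give
$$|V_n|\le\alpha CM\big(1+\max_j\|v_{j,n}\|\big)\le\alpha CM\Big(1+\sum_{l<n}|V_l|\Big).$$
By Gronwall's inequality, $|V_n|\le\alpha\Gamma$. This bounds $\theta_n$ and $v_{j,n}$. Then $\|V_{j,n}\|\le\alpha\Gamma/\sqrt N$, which bounds $X_{j,n}$.

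For $n\ge t_j$, we have $v_{j,n+1}-v_{j,n}=V_{-j,n}-\alpha\gamma F_{j,n}$. Using (3) and the bound on $R_Z$, we get $\|(u_{j,n+1}-u_{j,n})_j\|\le\alpha\Gamma\sqrt N$. The claim on $c^*$ follows because $w'$ is $3M$-Lipschitz.

(ii) With $m_j=\pi_{j,n}c_{j,n}b_{j,n,l}$,
$$\mathcal A^c_{n,l}=-\alpha W_Z\operatorname{diag}(m)R_Z+\alpha\sum_jm_jD_j.$$
Both terms have norm at most $\alpha\Gamma$. Changing $Z$ changes the first by at most $\alpha\Gamma\|Z-Z'\|_{\rm HS}/\sqrt N$ in Hilbert–Schmidt norm. Changing $c$ changes the first by at most $\alpha C\|c_n-c'_n\|$ and the second by at most $2\alpha\sqrt{d/N}\,\|c_n-c_n'\|$.

(iii) Drop the indices $j,n$, and note that $\dot u=\langle v,\dot z\rangle+\langle z-v,\dot v\rangle$. The derivative of $h(\xi)s$ is
$$hw'\,(zz^\top-I)\dot v\;-\;h\big(w'zv^\top+w''v(z-v)^\top\big)\dot v\;+\;s\,\nabla h^\top\dot\theta_{t_j}\;+\;(hwI+G)\dot z,$$
where $G=s\nabla h^\top+h(w'z-w''v)v^\top$.

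Substitute the derivatives of (3) and (4). The first term gives $\mathcal A^{c^*}$, the last gives $U$, and the two middle terms define $\mathcal B$.

Each $\mathcal B_{n,l}$ is a sum of five operators $\alpha W_a\operatorname{diag}(m)R_{a'}$ with $|m_j|\le\Gamma/N$. In each of them, one of $a,a'$ has rows $v_{j,n}$ or $\nabla h(\xi_j)$, and hence Hilbert–Schmidt norm at most $\Gamma\sqrt N$. The other has operator norm at most $\Gamma\sqrt N$. So $\|\mathcal B_{n,l}\|_{\rm HS}\le\alpha\Gamma$.

(iv) Let $\|\dot Z\|_{\rm HS}=1$. We can write $U_{j,n}=\alpha\pi_{j,n}(x_jz_j+y_j)$ with $|x_j|,\|y_j\|\le\Gamma\|\dot z_j\|$. Hence $|U_n|\le\alpha\Gamma/\sqrt N$, and Gronwall's inequality gives $|\dot V_n|\le\alpha\Gamma/\sqrt N$.

It follows that $\dot\theta_n$, $\dot F_{j,n}$ and $\dot v_{j,n}$ have norm at most $\Gamma/\sqrt N$. Using $R_Z$ again, $\sum_j(\dot u_{j,n}^2+\|\dot\xi_j\|^2)\le\Gamma$. By Cauchy–Schwarz and the bound on $\|Z\|$, the derivatives of (2) are then at most $\Gamma/\sqrt N$. Since $\mathcal K$ is convex, these derivative bounds are Lipschitz bounds. □

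### A.2 Proof of Lemma 2

By (5) and Lemma 1(ii), for $Z,Z'\in\mathcal K$ we have $|\tau^c_{n,l}|\le\Gamma$ and
$$|\tau^c_{n,l}(Z)-\tau^{c'}_{n,l}(Z')|\le\Gamma\Big(\frac{\max_m\|c_m-c'_m\|}{\sqrt N}+\frac{\|Z-Z'\|_{\rm HS}}N\Big).\tag{12}$$

*Step 1: deterministic coefficients.* Fix $c$ and $l$. Let $A$ be the matrix-valued solution of the system $\mathcal A^c$ with source $I$ in slot $0$ at time $l$. Then
$$\alpha N\tau^c_{n,l}=\sum_{j\ge1}\operatorname{tr}A_{j,n},\qquad A_{j,n}=-\alpha\pi_{j,n}c_{j,n}Y_j\sum_{m<n}b_{j,n,m}A_{-j,m}.\tag{13}$$
On $\Omega$, we have $\sum_m\|A_{-j,m}\|\le\Gamma$. Hence $A_{j,k}=(\alpha/N)Y_jL_{j,k}$ with $\|L_{j,k}\|\le\Gamma$.

Let $Q^{(j)}$ be the response $Q_0$ of the system in which the coefficients of replication $j$ are set to zero. It does not depend on $z_j$. Treating slot $j$ as a second source for that system gives
$$A_{-j,m}=1_{\{m=l\}}I+Q^{(j)}(m,l)+\frac\alpha N\sum_{k<m}Q^{(j)}(m,k)Y_jL_{j,k}.\tag{14}$$

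For a matrix $D$ independent of $z_j$, we have $\mathbb E[\,|\operatorname{tr}(Y_jD)|\mid D]\le\sqrt2\|D\|_{\rm HS}$. The event $\Omega$ implies that $Z$ with row $j$ set to zero lies in $\mathcal K$. The latter event is independent of $z_j$, and on it $\|Q^{(j)}(m,k)\|\le\alpha\Gamma$. Therefore
$$\mathbb E|\operatorname{tr}Y_j|\le C\sqrt N,\qquad \mathbb E\,1_\Omega|\operatorname{tr}(Y_jQ^{(j)}(m,k))|\le\alpha\Gamma\sqrt N.$$

For the last term of (14), put $D=Q^{(j)}(m,k)$ and $L=L_{j,k}$. Expanding both factors $Y_j$,
$$\operatorname{tr}(Y_jDY_jL)=(z_j^\top Dz_j)(z_j^\top Lz_j)-z_j^\top(DL+LD)z_j+\operatorname{tr}(DL).$$
On $\Omega$, this is at most $\Gamma N|z_j^\top Dz_j|+\alpha\Gamma N$ in absolute value. Moreover, $z_j^\top Dz_j=\operatorname{tr}D+\operatorname{tr}(Y_jD)$, and $|\operatorname{tr}D-\alpha N\tau^c_{m,k}|\le\alpha\Gamma\sqrt N$ by (12).

Insert (14) into (13) and use these estimates with $\sum_j\pi_{j,n}=1$. We obtain
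$$\mathbb E1_\Omega|\tau^c_{n,l}|\le\frac\Gamma{\sqrt N}+\Gamma\alpha^2\sum_{k<m<n}\mathbb E1_\Omega|\tau^c_{m,k}|.$$
Gronwall's inequality gives $\mathbb E1_\Omega|\tau^c_{n,l}|\le\Gamma/\sqrt N$.

Extend $\tau^c$ by projecting $Z$ onto $\mathcal K$. By (12) and (G1),
$$\mathbb P\big(|\tau^c_{n,l}|>\Gamma/\sqrt N+x\big)\le2e^{-N^2x^2/\Gamma}.$$

*Step 2: the actual coefficients.* The factor $N^2$ in this tail bound permits a union bound over coefficient arrays.

If $\delta=N^{-1/4}$, split the iterations into blocks of length $\lceil\delta/\alpha\rceil$. There are at most $\Lambda/\delta+1$ blocks. Otherwise, use $T$ blocks of length one. Let $\mathcal N$ be the set of arrays that are constant on blocks and have entries in $\delta\mathbb Z\cap[-3M,3M]$. In both cases,
$$\ln|\mathcal N|\le\Gamma J\ln N\times(\text{number of blocks})\le\Gamma N^2\delta^2 .$$

Note that $N^2\delta^2\ge N$ and $T\le\Lambda N$. Taking $x$ to be a large enough multiple $\Gamma\delta$, we get $|\tau^c_{n,l}|\le\Gamma\delta$ for all $c\in\mathcal N$ and all $n,l$, with probability at least $1-e^{-N}$.

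On $\Omega$, Lemma 1(i) provides $c\in\mathcal N$ with $\max_m\|c_m-c_m^*\|\le\Gamma\delta\sqrt N$. Now apply (12). □

### A.3 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Parseval's identity for the Hermite expansion of $\varphi(\theta+\cdot)$ gives $\|\nabla^k\Phi\|_{\rm HS}^2\le k!$.

Let $\Psi$ be $\Phi$ or $\langle y,\nabla\Phi\rangle$ for a unit vector $y$, so that $\|\nabla^2\Psi\|_{\rm HS}\le\sqrt6$. Put $Y_t=\mathbb EY+t(Y-\mathbb EY)$ for $0\le t\le1$. By (G2),
$$\mathbb E\|\nabla\Psi(Y_t)-\mathbb E\nabla\Psi(Y_t)\|^2\le\Gamma/N,\qquad \mathbb E\|Y-\mathbb EY\|^2\le\Gamma d/N.$$
Hence
$$\Big|\frac{d}{dt}\mathbb E\Psi(Y_t)\Big|=\big|\mathbb E\langle\nabla\Psi(Y_t)-\mathbb E\nabla\Psi(Y_t),\,Y-\mathbb EY\rangle\big|\le\frac\Gamma{\sqrt N}.$$
Integrating over $t$ bounds $|\mathbb E\Phi(Y)-\Phi(\mathbb EY)|$ and $\|\mathbb E\nabla\Phi(Y)-\nabla\Phi(\mathbb EY)\|$ by $\Gamma/\sqrt N$. By (G2), the fluctuations of $\Phi(Y)$ and $\nabla\Phi(Y)$ obey the same bound. □

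*Proof of Lemma 4.* Since $\Delta_n\le1$, we have $\mathbb E\|\theta_k\|\le C$ for $k\le n$. By (G1), (7) and Markov's inequality, there is $C_0$ depending only on $\Lambda$ such that
$$\mathbb P(\|\theta_k^{[j]}\|>C_0)\le(\Gamma/\sqrt N)^p.\tag{15}$$
Let $\mathcal E$ be the event that $\|\theta^{[j]}_k\|\le C_0$ for $k\in\{t,l,l'\}$. It is independent of $z_j$, and $\mathbb P(\mathcal E^c)\le\Gamma/\sqrt N$.

*Step 1: decoupling.* By Lemma 1(i) and $\mathbb E|\,\|z_j\|^2-d\,|\le\sqrt{2d}$,
$$\mathbb E\big|\langle s_{j,l},s_{j,l'}\rangle-d\,w(u_{j,l})w(u_{j,l'})\big|\le\Gamma\sqrt N .$$
So for (11) it suffices to evaluate $\mathbb E[h(\xi_j)^2w(u_{j,l})w(u_{j,l'})]$.

In this expectation and in those of (9) and (10), replace every $F_{j,k}$ by $\theta_k^{[j]}$. By (7), each of $\xi_j$, $v_{j,k}$, $u_{j,k}$, $y$ and $\langle z_j,y\rangle$ changes by at most $\Gamma\delta$ in $L^2$. The functions $\varphi,h^2,w,w'$ are bounded and Lipschitz, the vectors $v_{j,k}$ and $y$ are bounded by $\Gamma$, and the new $\langle z_j,y\rangle$ has $L^2$ norm at most $\Gamma$. Thus each expectation changes by at most $\Gamma\delta$. Restricting to $\mathcal E$ costs a further $\Gamma/\sqrt N$.

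*Step 2: integrating over $z_j$.* For fixed $\theta,v,v'$, put $u=\ell(z,v)$ and $u'=\ell(z,v')$. A Gaussian shift gives
$$\mathbb E[\varphi(\theta+z)e^u]=\Phi(\theta+v),\qquad \mathbb E[\varphi(\theta+z)e^u(z-v)]=\nabla\Phi(\theta+v),$$
$$\mathbb E[h(\theta+z)^2e^{u+u'}]=H_2(\theta+v+v')e^{\langle v,v'\rangle}.$$
Both $e^u-w(u)$ and $e^u-w'(u)$ lie in $[0,M^{-p}e^{(p+1)u}]$. On $\mathcal E$ we have $\|v\|,\|v'\|\le2C_0$, so clipping changes each identity by at most $CM^{-p}$. For the vector identity, this follows by testing against unit vectors.

*Step 3: passing to means.* Replace $\theta_k^{[j]}$ by $\theta_k$ using (7), and then by $\bar\theta_k$ inside $\Phi$, $\nabla\Phi$ and $H_2$ using Lemma 3. The exponent $\langle v,v'\rangle$ is bounded on $\mathcal E$. By (7) and (G1), it is within $\Gamma/\sqrt N$ in $L^1$ of $\mathbb E\langle\theta_l-\theta_t,\theta_{l'}-\theta_t\rangle$. These replacements cost $\Gamma/\sqrt N$ in total, which proves (9)–(11). □
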